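\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{algorithm,algorithmic,amsmath,amssymb,amsthm,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\whcK}{\widehat{\cK}}
\newcommand{\wtcK}{\widetilde{\cK}}
\newcommand{\nN}[1]{[\![#1]\!]}
\newcommand{\tT}{\mathrm{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lex}{\lambda_{\mathrm{ex}}}
\newcommand{\lap}{\lambda_{\mathrm{ap}}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\NDP}{\mathrm{NDP}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\avg}{avg}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
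\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title{Group Model Selection Using Marginal Correlations:\\
Beyond Linear Scaling for Deterministic Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In group model selection, a response variable is generated by $k$ out of $m$ groups of $r$ predictors each, and these groups have to be identified from $n$ samples. Existing coherence-based guarantees for deterministic designs stop at the linear scaling $rk=O(n)$. This paper proves a nonasymptotic guarantee for Group Thresholding (GroTh) that holds for every design with orthonormal groups, arbitrary nonzero regression coefficients and Gaussian noise. It contains the theorem of Bajwa and Mixon up to an absolute constant. For large groups of comparable strength, and under design conditions that can be certified in polynomial time, it raises the number of recoverable groups by a factor of order $\sqrt{r\log m}$. In particular, we construct explicit designs on which GroTh exactly selects most models with $rk$ of order $n^{3/2}/\log^{5/2}n$. The leading constant is also optimal. For large groups of nearly equal strength and no noise, GroTh succeeds above $n=2k\sqrt r\,(\sqrt{\log m}+\sqrt{\log k})$, and below this threshold no procedure succeeds on any incoherent tight design. For approximate selection there is an all-or-nothing threshold at $n=2k\sqrt{r\log(m/k)}$, which GroTh also attains.
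\end{abstract}

\section{Introduction}
\subsection{Motivation and Background}
Many regression problems have far more predictors than samples. In the linear model $y=X\beta^0+\varepsilon$, with an $n\times p$ design matrix $X$ and $n\ll p$, the vector $\beta^0$ cannot be determined without further structure. Often, however, the analyst only needs to know which predictors influence the response: which genes affect a disease, or which users of a network are transmitting. This task is called \emph{model selection}.

The design matrix is typically given, and little is known about the nonzero coefficients. A useful guarantee should therefore rest on properties of $X$ that can be checked, and it should place no prior on the coefficients. This paper asks how large a model can be selected under these two constraints when the predictors come in groups.

\begin{algorithm}[t]
\caption{Group Thresholding (GroTh) \cite{BM12}}
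\label{alg:groth}
\textbf{Input:} Groups of predictors $X_1,\dots,X_m$, response $y$, model order $k$\\
\textbf{Output:} An estimate $\whcK$ of the model $\cK$
\begin{algorithmic}
\STATE $f_i\leftarrow X_i^\tT y$ for $i=1,\dots,m$
\STATE $\whcK\leftarrow$ indices of the $k$ largest values of $\|f_i\|$, with ties broken arbitrarily
\end{algorithmic}
\end{algorithm}

\subsection{Group Model Selection and Our Contributions}
Let $X=[X_1\ \cdots\ X_m]$ consist of $m$ groups of $r$ orthonormal predictors, and let
\begin{equation}\label{eq:model}
y=\sum_{i\in\cK}X_i\beta_i^0+\varepsilon,\qquad |\cK|=k.
\end{equation}
Bajwa and Mixon \cite{BM12} analyzed GroTh (Algorithm~\ref{alg:groth}) for $\varepsilon=0$ under a \emph{group coherence property}. Their theorem says that, for most models $\cK$, GroTh finds every group for which $\|\beta_i^0\|$ exceeds a \emph{self-noise floor} of order
\begin{equation}\label{eq:old}
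\mu\|\beta^0\|\sqrt{\log m},\qquad \mu:=\max_{i\ne j}\|X_i^\tT X_j\|.
\end{equation}
Every design with $p\ge 2n$ has $\mu^2\ge r/(2n)$ \cite[Theorem~1]{CTX}. Hence at most $O(n/(r\log m))$ groups can lie above this floor, however good the design is.

The floor \eqref{eq:old} bounds the \emph{size} of the interference in each $f_i$. But GroTh only sorts the energies $\|f_i\|^2$, so interference that adds the same energy to every group is harmless. Our analysis bounds the \emph{fluctuation} of this energy around a common level. It gives the following results.
\begin{enumerate}
\item Theorem~\ref{thm:main} gives a floor that is valid for every design with orthonormal groups, allows noise, and recovers \eqref{eq:old} under the assumptions of \cite{BM12}. For designs with a \emph{group isotropy property}, which can be certified in polynomial time, its leading term in the noiseless case is of order $(r\log m)^{1/4}\|\beta^0\|/\sqrt n$. The floor \eqref{eq:old} is at least of order $(r\log m)^{1/2}\|\beta^0\|/\sqrt n$.
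\item Theorems~\ref{thm:ach} and~\ref{thm:conv} show that, for large groups and incoherent tight designs, the resulting thresholds for exact and approximate selection are optimal among all procedures, including their constants.
\item Propositions~\ref{prop:random} and~\ref{prop:explicit} verify the hypotheses for random designs and for an explicit family with entries $\pm1/\sqrt n$. On the latter, GroTh handles $rk=n^{3/2-o(1)}$ active predictors.
\end{enumerate}

\subsection{Relationship to Previous Work}
The theorem of \cite{BM12} was extended to noisy observations and multiple testing in \cite{BM14}, and designs satisfying its hypotheses were constructed in \cite{CTX}. Guarantees under checkable conditions are also known for the group lasso \cite{BDC,KJDGH}. None of these results goes beyond $rk=O(n)$.

Selection with $rk>n$ is known to be possible in multiple measurement vector models with a prior on the coefficients; see, e.g., \cite{PV}. The closest results are those of Ramesh, Murthy and Tyagi \cite{RMT1,RMT2}. They observe $r$ jointly sparse vectors through independent random matrices, and their estimator is GroTh for the resulting block-diagonal design. In our notation, they show that $k\asymp n/\sqrt{r\log m}$ is the optimal order for the Gaussian ensemble in the regime $rk>2n$, under a subgaussian prior or for deterministic entries of comparable magnitudes. This order is therefore due to them. For orthogonal designs, Butucea, Mammen, Ndaoud and Tsybakov \cite{BMNT} found the analogous critical orders for exact and almost full recovery, and thresholds of the shape $\sqrt{\log m}+\sqrt{\log k}$ are familiar from sequence models \cite{GS}. What is new here is a guarantee for a single, fixed, overcomplete design and arbitrary coefficient directions, together with a certificate, explicit examples and matching constants.

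Several ideas in our proofs are borrowed. We start from the Doob martingale of \cite{BM12}; see \cite{Barber} for scalar weighted sums under sampling without replacement. Bounding a quadratic martingale by first controlling linear ones comes from the theory of $U$-statistics \cite{GLZ,HRB}, and related inequalities for permutations appear in \cite{ZXDH}. Treating the largest coefficients separately goes back to \cite{MS}. Our converse swaps one index of the model, as does the Fano argument of \cite{RMT1}. Our explicit designs use the limited independence of dual BCH codes \cite{ABI}.

\subsection{Mathematical Convention}
All matrices are real. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\ip{\cdot}{\cdot}$ for the Euclidean or Frobenius inner product. We set $\nN{m}:=\{1,\dots,m\}$, $\avg_{j\ne i}:=\frac1{m-1}\sum_{j\ne i}$ and $P_i:=X_iX_i^\tT$. Logarithms are natural. The symbols $c_0,c_1,\dots$ denote fixed absolute constants, while $C$ is an absolute constant whose value may change from one occurrence to the next.

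\subsection{Organization}
Section~\ref{sec:main} sets up the problem and states the results, and Section~\ref{sec:proof} proves them. Section~\ref{sec:designs} gives designs that satisfy our hypotheses, and Section~\ref{sec:conc} concludes. The standard inequalities we use are collected in the Appendix.

\section{Group Model Selection Using GroTh}\label{sec:main}
\subsection{Problem Formulation}
We consider \eqref{eq:model} with $X_i\in\R^{n\times r}$, $X_i^\tT X_i=I$, $p=rm$, $m\ge3$ and $1\le k\le m/2$. The nonzero coefficient groups are arbitrary fixed vectors $z_1,\dots,z_k\in\R^r$, labeled so that $\|z_1\|\ge\dots\ge\|z_k\|>0$. We put $z_t:=0$ for $t>k$. As in \cite[Section~III]{BM12}, only their positions are random: $\beta^0_{\pi_t}=z_t$ for a uniformly random permutation $\pi$ of $\nN{m}$, so that $\cK=\{\pi_1,\dots,\pi_k\}$. The noise $\varepsilon\sim\cN(0,\sigma^2I)$ is independent of $\pi$. The case $\sigma=0$ is allowed and is the setting of \cite{BM12}.

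Performance is measured by the false-discovery and non-discovery proportions
\[
\FDP:=|\whcK\setminus\cK|/|\whcK|\qquad\text{and}\qquad\NDP:=|\cK\setminus\whcK|/k .
\]
These coincide for GroTh.

\subsection{Main Results and Discussion}
We retain the worst-case group coherence $\mu$ and the average group coherence $\nu:=\max_i\|\avg_{j\ne i}X_i^\tT X_j\|$ used in \cite{BM12}, and add three measures:
\begin{align*}
\gamma&:=\frac1{rm}\sum_{i=1}^m\avg_{j\ne i}\|X_i^\tT X_j\|_F^2,\\
\omega^2&:=\max_i\ \max_{\|u\|=\|w\|=1}\ \avg_{j\ne i}\,(u^\tT X_i^\tT X_jw)^2,\\
\kappa^2&:=\max_i\ \max_{\|w\|=1}\ \avg_{j\ne i}\big(\|X_i^\tT X_jw\|^2-\gamma\big)^2 .
\end{align*}
Here $\gamma$ is the mean fraction of energy that leaks from one group into another, $\omega^2$ is the largest mean leakage into a single direction, and $\kappa$ measures how much the leakage varies. For $r=1$, $\omega^2$ is a mean square coherence in the sense of \cite{BMW}. The definitions give
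\begin{equation}\label{eq:trivial}
\omega\le\mu,\qquad \kappa\le\mu^2,\qquad \gamma\le\min\{\mu^2,r\omega^2\}.
\end{equation}
With $\ell:=\lceil\log m\rceil$, define
\begin{gather*}
v:=\omega^2\|\beta^0\|^2+\sigma^2,\qquad
\tau:=\gamma\|\beta^0\|^2+r\sigma^2,\qquad
H:=\mu\sum_{t=1}^{\ell}\|z_t\|,\\
R:=v\log m+\Big(\kappa+k\nu^2+\frac{k\mu^2}{m}\Big)\|\beta^0\|^2+H^2 .
\end{gather*}
Note that $\tau\le rv$ by \eqref{eq:trivial}.

\begin{theorem}[Group Model Selection Using GroTh]\label{thm:main}
There is an absolute constant $c_0$ such that the following holds for every design matrix and all $z_1,\dots,z_k$. Fix $\delta\in[m^{-1},k]$, and define
\begin{equation}\label{eq:floor}
\phi_\delta:=\Big[2\sqrt{v\tau}\Big(\sqrt{\log(m/\delta)}+\sqrt{\log(k/\delta)}\Big)\Big]^{1/2},
\qquad
\wtcK:=\big\{i\in\cK:\|\beta_i^0\|>\phi_\delta+c_0\sqrt R\big\}.
\end{equation}
Then GroTh satisfies $\E|\wtcK\setminus\whcK|\le5\delta$. In particular, with probability at least $1-5\delta$ we have $\wtcK\subset\whcK$ and $\FDP=\NDP\le1-L/k$, where $L:=|\wtcK|$.
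\end{theorem}

Theorem~\ref{thm:main} contains \cite[Theorem~1]{BM12} up to the value of the constant. That theorem assumes $\sigma=0$, $2rk\le n$ and $\nu\le c_\nu\mu\sqrt{r\log m/n}$, so that $k\nu^2\le c_\nu^2\mu^2\log m$. We also have $H^2\le\ell\mu^2\|\beta^0\|^2$. By \eqref{eq:trivial}, the floor in \eqref{eq:floor} with $\delta=1/m$ is then at most $C(1+c_\nu)\mu\|\beta^0\|\sqrt{\log m}$.

The gain comes from designs for which $\omega\ll\mu$. To certify this efficiently, we relax the rank-one matrices $uw^\tT$ and $ww^\tT$ in the definitions of $\omega$ and $\kappa$:
\[
\bar\omega^2:=\max_i\max_{\|W\|_F\le1}\avg_{j\ne i}\ip{W}{X_i^\tT X_j}^2,\qquad
\bar\kappa^2:=\max_i\max_{\|W\|_F^2+(\tr W)^2\le2}\avg_{j\ne i}\ip{W}{X_j^\tT P_iX_j-\gamma I}^2 .
\]
Then $\omega\le\bar\omega$ and $\kappa\le\bar\kappa$. Each inner maximum is that of a quadratic form over an ellipsoid, so it is an eigenvalue problem of size $r^2$.

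\begin{definition}[The Group Isotropy Property]
A design matrix has the group isotropy property with parameters $c_\omega$ and $c_\kappa$ if
\begin{align}
\omega&\le c_\omega/\sqrt n,\tag{GroIP-1}\\
\kappa+\nu+\mu/\sqrt m&\le c_\kappa\sqrt r/n.\tag{GroIP-2}
\end{align}
The property is \emph{certified} if these bounds hold with $\bar\omega,\bar\kappa$ in place of $\omega,\kappa$. This can be checked in polynomial time.
\end{definition}

Put $s^2:=\|\beta^0\|^2/n+\sigma^2$. If the property holds with bounded parameters, then
\begin{equation}\label{eq:Riso}
v=O(s^2),\qquad R=O\big(s^2(\log m+\sqrt r+rk/n)\big)+H^2 .
\end{equation}
Thus, for every group size and all $k\le n/\sqrt r$, the floor in Theorem~\ref{thm:main} is $O\big(s(r\log m)^{1/4}+s\sqrt{\log m}+H\big)$.

For large groups the leading constant is sharp. The next two theorems concern sequences of problems with $m/k\to\infty$ and a fixed $\epsilon\in(0,1)$. They involve the thresholds
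\[
\lex:=2\sqrt r\big(\sqrt{\log m}+\sqrt{\log k}\big),\qquad \lap:=2\sqrt{r\log(m/k)} .
\]

\begin{theorem}[Thresholds Attained by GroTh]\label{thm:ach}
Suppose $X$ has the group isotropy property with $c_\omega=1+o(1)$ and $c_\kappa=O(1)$. Let $a:=\|z_k\|$ and assume $H=o(a)$.
\begin{enumerate}
\item[(i)] If $\log m=o(\lex)$ and $a^2\ge(1+\epsilon)\lex s^2$, then GroTh satisfies $\Pr(\whcK=\cK)\to1$.
\item[(ii)] If $\log m=o(\lap)$ and $a^2\ge(1+\epsilon)\lap s^2$, then GroTh satisfies $\E[\NDP]\to0$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Converse for All Procedures]\label{thm:conv}
Suppose $\|\frac npXX^\tT-I\|\to0$ and $\log m\,\log^2n=o(r)$. Let $a>0$, put $s^2:=ka^2/n+\sigma^2$, and let $\whcK$ be any estimator with $|\whcK|\le k$. It may depend on $X,k,a$ and $\sigma$. Then there are deterministic $z_1,\dots,z_k$ with $\max_{t\le k}\big|\|z_t\|/a-1\big|\to0$ for which the following hold.
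\begin{enumerate}
\item[(i)] If $\mu\to0$ and $a^2\le(1-\epsilon)\lex s^2$, then $\Pr(\whcK=\cK)\to0$.
\item[(ii)] If $a^2\le(1-\epsilon)\lap s^2$, then $\E[\NDP]\to1$.
\end{enumerate}
\end{theorem}

The condition $H=o(a)$ holds, for example, if $\mu\log m\to0$ and $\|z_1\|/\|z_k\|$ is bounded. No condition is placed on the directions of the $z_t$, which may all be equal. For $\sigma=0$ and groups of equal norm we have $a^2/s^2=n/k$, so the threshold for exact selection is
\[
rk=\frac{n\sqrt r}{2(\sqrt{\log m}+\sqrt{\log k})}.
\]
The explicit designs of Section~\ref{sec:designs} satisfy all the conditions on $X$ and $r$ in both theorems, as well as $\mu\log m\to0$, whenever $\log^4n\le r\le n/\log^4n$. At the upper end of this range, $rk$ is of order $n^{3/2}/\log^{5/2}n$.

When $rk>n$, the coefficients cannot be identified even if $\cK$ is known, yet $\cK$ itself is found in $O(np)$ operations. As in \cite{BM12}, the guarantee holds for each fixed choice of coefficients and most of their placements. The exceptional placements may depend on the coefficients.

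\section{Proofs of the Main Results}\label{sec:proof}
Throughout this section we write
\[
\rho:=k/m\le\tfrac12,\qquad \theta:=\frac{(1+\rho)^2}{1-\rho}\le1+7\rho,\qquad
B:=\gamma\sum_{t>\ell}\|z_t\|^2+r\sigma^2 .
\]
The number $B$ is the common level of interference energy. It is deterministic and the same for all groups.

\subsection{Lemmata}
The first lemma writes a marginal correlation as a martingale, and the second shows that its energy concentrates. The third is needed only for the converse. We write $\E_t$ for expectation conditional on $\cF_t$.

\begin{lemma}\label{lem:mart}
Fix $i,j\in\nN{m}$ and condition on $\pi_j=i$. Put $z_t':=z_t$ for $t\ne j$ and $z_j':=0$. There are a filtration $(\cF_t)$ and a decomposition
\[
f_i=M+\sum_{t=\ell+1}^{m}d_t+\sigma g
\]
in which $M$ is $\cF_\ell$-measurable, the $d_t$ are martingale differences, and $g\sim\cN(0,I_r)$ is independent of $\cF_m$. Moreover, the following hold for all $t>\ell$.
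\begin{enumerate}
\item[(a)] $\|M-z_j\|\le C\sqrt R$.
\item[(b)] $\E_{t-1}\ip{u}{d_t}^2\le\theta\omega^2\|z_t\|^2\|u\|^2$ for every $u\in\R^r$.
\item[(c)] $d_t$ is a difference of two convex combinations of elements of $\cV$, a deterministic set of at most $m^2$ vectors of norm at most $3H/(2\ell)$ that does not depend on $t$.
\item[(d)] $\big[\E_{t-1}(\|d_t\|^2-\gamma\|z_t'\|^2)^2\big]^{1/2}\le CR\|z_t\|^2/\|\beta^0\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $A_q:=X_i^\tT X_q$. For $t\le k$, set $q_t:=\pi_t$ if $t\ne j$ and $q_t:=\pi_m$ if $t=j$. Then $q_1,\dots,q_k$ is a uniform sample without replacement from $\nN{m}\setminus\{i\}$, and
\[
f_i=z_j+\sum_{t\le k}A_{q_t}z_t'+\sigma g,\qquad\text{where }\sigma g=X_i^\tT\varepsilon .
\]
Let $\cF_t$ be generated by the first $\min\{t,k\}$ draws. For $t\le k$, let $\bar A_t$ be the average of $A_q$ over the $m-1-t$ indices that remain after $t$ draws. The Doob martingale of $f_i$ is
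\[
M_t=z_j+\sum_{l\le t}A_{q_l}z_l'+\bar A_t\sum_{l>t}z_l'\quad(t\le k),\qquad M_t=M_k\quad(t>k).
\]
Since $\bar A_t-\bar A_{t-1}=-(A_{q_t}-\bar A_{t-1})/(m-1-t)$, its increments for $t\le k$ are
\begin{equation}\label{eq:incr}
d_t=(A_{q_t}-\bar A_{t-1})w_t,\qquad w_t:=z_t'-\frac1{m-1-t}\sum_{l>t}z_l' .
\end{equation}
For $t>k$ we have $d_t=z_t=0$, so only $t\le k$ needs attention. The vectors $w_t$ are deterministic. The ordering of the $z_t$ and the inequality $(k-t)/(m-1-t)\le\rho$ give
\begin{equation}\label{eq:w}
\|w_t-z_t'\|\le\rho\|z_t\|,\qquad \|w_t\|\le(1+\rho)\|z_t\|,\qquad \|d_t\|\le3\mu\|z_t\| .
\end{equation}

Take $M:=M_\ell$. Since $\|\bar A_0\|\le\nu$, we get $\|M-z_j\|\le\nu\sqrt k\|\beta^0\|+3H$, which proves (a). For $t>\ell$ we have $\mu\|z_t\|\le H/\ell$. Hence (c) holds with $\cV:=\{0\}\cup\{A_qw_t:q\ne i,\ \ell<t\le k\}$.

Given $\cF_{t-1}$, the index $q_t$ is uniform on $m-t$ values. Every nonnegative function $h$ therefore satisfies
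\begin{equation}\label{eq:dom}
\E_{t-1}h(q_t)\le(1-\rho)^{-1}\avg_{q\ne i}h(q).
\end{equation}
Bounding a variance by a second moment and using \eqref{eq:w} and \eqref{eq:dom} proves (b).

For (d), put $b_t:=\bar A_{t-1}w_t$ and observe that
\[
\|\bar A_{t-1}\|\le\frac{(m-1)\nu+(t-1)\mu}{m-t}\le2(\nu+\rho\mu).
\]
Since $A_{q_t}w_t=d_t+b_t$, we have
\[
\|d_t\|^2-\gamma\|z_t'\|^2=\big(\|A_{q_t}w_t\|^2-\gamma\|w_t\|^2\big)-2\ip{b_t}{d_t}-\|b_t\|^2+\gamma\big(\|w_t\|^2-\|z_t'\|^2\big).
\]
By \eqref{eq:trivial}, \eqref{eq:w}, \eqref{eq:dom} and (b), the conditional $L^2$ norms of the four terms are at most $C\|z_t\|^2$ times $\kappa$, $\omega(\nu+\rho\mu)$, $(\nu+\rho\mu)^2$ and $\rho\mu^2$, respectively. These four factors sum to at most $C(\kappa+\omega^2+\nu^2+\rho\mu^2)\le CR/\|\beta^0\|^2$.
\end{proof}

\begin{lemma}\label{lem:energy}
There is an absolute constant $c_1$ such that, for every $j\in\nN{m}$ and $0\le x\le2\log m$,
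\[
\Big|\|f_{\pi_j}\|^2-\|z_j\|^2-B\Big|\le2\sqrt{v\tau x}+c_1\big(R+\|z_j\|\sqrt R\big)
\]
with probability at least $1-2e^{-x}-m^{-2}$.
\end{lemma}

\begin{proof}
We condition on $\pi_j=i$, apply Lemma~\ref{lem:mart}, and condition further on $\cF_\ell$, so that $M$ is fixed. For $\ell\le t\le m$, define
\[
S_t:=\sum_{\ell<l\le t}d_l,\qquad
D_t:=\sum_{\ell<l\le t}\big(\|d_l\|^2-\gamma\|z_l\|^2\big),\qquad
U_t:=2\sum_{\ell<l\le t}\ip{S_{l-1}}{d_l}.
\]
We treat the noise as one more step by setting
\[
S_{m+1}:=S_m+\sigma g,\qquad U_{m+1}:=U_m+2\sigma\ip{S_m}{g}+\sigma^2(\|g\|^2-r).
\]
Expanding the squares gives
\begin{equation}\label{eq:expand}
\|S_t\|^2=\gamma\sum_{\ell<l\le t}\|z_l\|^2+D_t+U_t\quad(t\le m),\qquad
\|S_{m+1}\|^2=B+D_m+U_{m+1}.
\end{equation}
We apply the martingale Bernstein inequality (Proposition~\ref{prop:bern}) three times.

\emph{Linear forms.} For a fixed $u$, parts (b) and (c) of Lemma~\ref{lem:mart} show that the martingale $\ip{u}{S_t}$ has total variance factor at most $\theta v\|u\|^2$ and scale $H\|u\|/\ell$. Consequently,
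\begin{equation}\label{eq:lin}
\max_{t\le m+1}|\ip{u}{S_t}|\le\big(\sqrt{12\theta v\log m}+6H\big)\|u\|\le C\sqrt R\,\|u\|
\qquad\text{for all }u\in\cV\cup\{M\},
\end{equation}
except with probability $2(m^2+1)m^{-6}$.

\emph{Diagonal terms.} By (d), the conditional means of the variables $\|d_t\|^2-\gamma\|z_t'\|^2$ have absolute values summing to at most $CR$. Their conditional variances have deterministic bounds summing to at most
\[
CR^2\sum_{t>\ell}\|z_t\|^4/\|\beta^0\|^4\le CR^2/\ell,
\]
because $\|z_t\|^2\le\|\beta^0\|^2/\ell$ for $t>\ell$. By (c), the centered variables are bounded by $9H^2/\ell^2$. Replacing $z_t'$ by $z_t$ changes any partial sum by at most $\gamma\|z_j\|^2\le H^2$. Hence
\begin{equation}\label{eq:diag}
\max_{t\le m}|D_t|\le CR,
\end{equation}
except with probability $2m^{-6}$. Since $m\ge3$, \eqref{eq:lin} and \eqref{eq:diag} hold together with probability at least $1-m^{-2}$.

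\emph{Cross terms.} Put $\alpha:=2\sqrt{v\tau x}$ and $\Delta:=\alpha+c_2R$, where $c_2$ is chosen below. None of the constants $C$ in this step depends on $c_2$. Let $\cE_t\in\cF_t$ be the event that, at all times $l\le t$, the bounds in \eqref{eq:lin} and \eqref{eq:diag} hold and $|U_l|\le\Delta$. Let $\widetilde U$ be the martingale that starts at zero and has increments $(U_t-U_{t-1})\mathbf 1_{\cE_{t-1}}$.

Let $t\le m$. On $\cE_{t-1}$, part (c) and \eqref{eq:lin} give
\[
|U_t-U_{t-1}|\le4\max_{u\in\cV}|\ip{u}{S_{t-1}}|\le CH\sqrt R/\ell\le CR/\log m .
\]
On the same event, (b) and \eqref{eq:expand} bound the conditional variance of this increment by
\[
4\theta\omega^2\|z_t\|^2\Big(\gamma\sum_{l<t}\|z_l\|^2+CR+\Delta\Big).
\]
By \eqref{eq:gauss}, the last increment of $\widetilde U$ has variance factor $2r\sigma^4+4\sigma^2(\gamma\|\beta^0\|^2+CR+\Delta)$ and scale $2\sigma^2\le2R/\log m$. Thus $\widetilde U$ has scale $CR/\log m$ and total variance factor
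\[
V\le2\theta\omega^2\gamma\|\beta^0\|^4+4\sigma^2\gamma\|\beta^0\|^2+2r\sigma^4+Cv(R+\Delta).
\]
If $\theta$ is replaced by $1$, the first three terms sum to at most $2v\tau$, because $\gamma\le r\omega^2$. The cost of this replacement is at most $14\rho\mu^2\|\beta^0\|^2v\le14vR$. Therefore $V\le2v\tau+Cv(R+\Delta)$.

Since $vx\le2R$, Proposition~\ref{prop:bern} now shows that, with probability at least $1-2e^{-x}$,
\[
\max_t|\widetilde U_t|\le\sqrt{\alpha^2+c_3R(R+\Delta)}+c_3R
\le\alpha+\Big(\tfrac32c_3+\sqrt{c_3(1+c_2)}\Big)R,
\]
where $c_3$ does not depend on $c_2$. We choose $c_2$ so large that the right-hand side is at most $\Delta$. When this bound, \eqref{eq:lin} and \eqref{eq:diag} all hold, induction on $t$ shows that every $\cE_t$ occurs and that $\widetilde U=U$. In particular, $|U_{m+1}|\le\Delta$.

Finally, \eqref{eq:expand} gives
\[
\|f_i\|^2=\|M\|^2+2\ip{M}{S_{m+1}}+B+D_m+U_{m+1}.
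\]
By (a) and \eqref{eq:lin}, the sum of the first two terms differs from $\|z_j\|^2$ by at most $C(R+\|z_j\|\sqrt R)$. This proves the lemma.
\end{proof}

\begin{lemma}\label{lem:extreme}
Suppose $m\to\infty$, $\mu\to0$ and $\log m=o(r)$. Let $g\sim\cN(0,I_n)$, let $\cI\subset\nN{m}$ be nonempty and deterministic, and let $\varsigma\in\{-1,1\}$. Then, with probability tending to one,
\[
\max_{i\in\cI}\varsigma\big(\|X_i^\tT g\|^2-r\big)\ge2\sqrt{r\log|\cI|}-o\big(\sqrt{r\log m}\big).
\]
The error term and the probability bound are uniform in $\cI$.
\end{lemma}

\begin{proof}
Put $Z_i:=\varsigma(\|X_i^\tT g\|-\sqrt r)$, $Z:=\max_{i\in\cI}Z_i$ and $t:=\sqrt{\log|\cI|}$. By Stirling's formula and Taylor expansion, the $\chi_r$ density at $\sqrt r+u$ is $\exp(-u^2+O(1+|u|^3/\sqrt r))$ for $|u|\le\sqrt r/2$. Integrating over $\varsigma u\in[t,t+1]$ gives
\[
\alpha:=\Pr(Z_i\ge t)\ge|\cI|^{-1}m^{-o(1)} .
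\]
For $i\ne j$, Proposition~\ref{prop:tools}(b) gives $\Pr(Z_i\ge t,\ Z_j\ge t)\le\alpha^{2/(1+\mu)}$. The second moment method then yields
\[
\Pr(Z\ge t)\ge\big[(|\cI|\alpha)^{-1}+\alpha^{-2\mu/(1+\mu)}\big]^{-1}\ge m^{-o(1)} .
\]
The variable $Z$ is a $1$-Lipschitz function of $g$. The upper tail bound in Proposition~\ref{prop:tools}(a) therefore forces $\E Z\ge t-o(\sqrt{\log m})$. The lower tail bound then gives $Z\ge t-o(\sqrt{\log m})$ with probability tending to one. To conclude, note that $\varsigma(\|X_i^\tT g\|^2-r)=2\sqrt rZ_i+\varsigma Z_i^2$ is increasing in $Z_i$ on the range of $Z_i$, and that $\log m=o(\sqrt{r\log m})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Take $c_0:=c_1+\sqrt{2c_1}$. Put $x_0:=\log(m/\delta)$ and $x_1:=\log(k/\delta)$, both of which lie in $[0,2\log m]$, and define the level
\[
T:=B+2\sqrt{v\tau x_0}+c_1R .
\]
For $j>k$, Lemma~\ref{lem:energy} gives $\Pr(\|f_{\pi_j}\|^2>T)\le2\delta/m+m^{-2}$. If instead $\|z_j\|>\phi_\delta+c_0\sqrt R$, then
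\[
\|z_j\|^2-c_1\|z_j\|\sqrt R>\big(\phi_\delta+\sqrt{2c_1R}\big)^2\ge2\sqrt{v\tau x_0}+2\sqrt{v\tau x_1}+2c_1R,
\]
and Lemma~\ref{lem:energy} with $x=x_1$ gives $\Pr(\|f_{\pi_j}\|^2\le T)\le2\delta/k+m^{-2}$.

Let $N_0$ count the $i\notin\cK$ with $\|f_i\|^2>T$, and let $N_1$ count the $i\in\wtcK$ with $\|f_i\|^2\le T$. At most $k+N_0$ groups have energy above $T$, so GroTh discards at most $N_0$ of them. Hence
\[
\E|\wtcK\setminus\whcK|\le\E N_0+\E N_1\le4\delta+m^{-1}\le5\delta .
\]
The remaining claim follows from Markov's inequality.\qed

\subsection{Proof of Theorem~\ref{thm:ach}}
Let $\lambda$ be $\lex$ in case (i) and $\lap$ in case (ii). In both cases $\lambda/\sqrt r\to\infty$. From $a^2\ge\lambda s^2\ge\lambda ka^2/n$ we get $rk/n\le r/\lambda=o(\lambda)$. Thus \eqref{eq:Riso} gives $R=o(a^2)$. We also have $\sqrt{v\tau}\le\sqrt r\,v\le(1+o(1))\sqrt r\,s^2$.

Fix $\alpha\in(0,1)$, and take $\delta=\alpha$ in case (i) and $\delta=\alpha k$ in case (ii). Then $\phi_\delta^2\le(1+o(1))\lambda s^2$, so eventually $\wtcK=\cK$. Theorem~\ref{thm:main} gives $\Pr(\whcK\ne\cK)\le5\alpha$ in case (i) and $\E[\NDP]\le5\alpha$ in case (ii). Since $\alpha$ is arbitrary, the theorem follows.\qed

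\subsection{Proof of Theorem~\ref{thm:conv}}
Rescale so that $s=1$, and put $b:=a^2/r$. In both cases $b\le4\sqrt{\log m/r}$, so $b\log n\to0$. Draw $z_1,\dots,z_k$ independently from $\cN(0,bI_r)$. Their labeling is immaterial because $\pi$ is uniform. Since $\log m=o(r)$, Proposition~\ref{prop:tools}(c) shows that all their norms are $(1+o(1))a$ with probability tending to one. By averaging, it suffices to prove the two conclusions under this prior.

For $\cJ\subset\nN{m}$, put $\Sigma_\cJ:=b\sum_{i\in\cJ}P_i+\sigma^2I$. Given $\cK$, we have $y\sim\cN(0,\Sigma_\cK)$. Let $\bar P:=XX^\tT/m$. The assumption on $XX^\tT$ gives $\|\E\Sigma_\cK-I\|\to0$. The centered summands $b(P_i-\bar P)$ have norm at most $b$, and their variance parameter is at most $kb^2\|\bar P\|$, which is eventually at most $2b$. By Proposition~\ref{prop:tools}(d), there is a deterministic $\eta\to0$ such that
\begin{equation}\label{eq:cov}
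\Pr\big(\|\Sigma_\cK-I\|\le\eta\big)\to1 .
\end{equation}

\emph{Proof of (i).} Since $\cK$ is uniform, the maximum likelihood estimator maximizes $\Pr(\whcK=\cK)$. It therefore suffices to show that, with probability tending to one, another model is strictly more likely than $\cK$.

Fix $\cK$ in the event of \eqref{eq:cov}, and write $y=\Sigma_\cK^{1/2}g$ with $g\sim\cN(0,I_n)$. For $i\in\cK$ and $j\notin\cK$, put
\[
E:=b\,\Sigma_\cK^{-1/2}(P_j-P_i)\Sigma_\cK^{-1/2},\qquad G:=I-(I+E)^{-1},\qquad \Gamma:=G-b(P_j-P_i).
\]
Uniformly in $i$ and $j$, we have $\|E\|=O(b)$, $\|E\|_F^2\le(2+o(1))rb^2$ and $\|\Gamma\|=o(b)$. Moreover, $\Gamma$ has rank at most $4r$, and $\tr\Gamma=\tr G$. Twice the log-likelihood ratio of $(\cK\setminus\{i\})\cup\{j\}$ against $\cK$ equals
\begin{equation}\label{eq:llr}
g^\tT Gg-\log\det(I+E)
=b\big(\|X_j^\tT g\|^2-\|X_i^\tT g\|^2\big)+\big(g^\tT\Gamma g-\tr\Gamma\big)+\big(\tr G-\log\det(I+E)\big).
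\end{equation}
The last term is $-(\frac12+o(1))\|E\|_F^2\ge-(1+o(1))ba^2$. Apply Proposition~\ref{prop:tools}(c) with $x=3\log m$ and take a union bound over all pairs $(i,j)$. With probability tending to one, the middle term is then $o(b\sqrt{r\log m})$ for every pair. Finally, apply Lemma~\ref{lem:extreme} to $\cK^c$ with $\varsigma=1$ and to $\cK$ with $\varsigma=-1$. With probability tending to one, some pair makes the first term at least $(1-o(1))b\lex$. For this pair, \eqref{eq:llr} is at least $(\epsilon-o(1))b\lex>0$.

\emph{Proof of (ii).} By exchangeability, $1-\E[\NDP]=\Pr(\pi_k\in\whcK)$. Condition on $\cJ:=\{\pi_1,\dots,\pi_{k-1}\}$. By \eqref{eq:cov} we may assume $\|\Sigma_\cJ-I\|\le\eta+b$. The index $j=\pi_k$ is uniform on $\cJ^c$, and given $j$ the response has law $\mathbb Q_j:=\cN(0,\Sigma_\cJ+bP_j)$. Put $\mathbb Q_0:=\cN(0,\Sigma_\cJ)$.

Under $\mathbb Q_j$, the variable $\log(d\mathbb Q_j/d\mathbb Q_0)$ is distributed as
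\[
\tfrac12\sum_{l=1}^r\big(e_lg_l^2-\log(1+e_l)\big),
\]
where the $g_l$ are independent standard normal variables and the $e_l=(1+o(1))b$ are the eigenvalues of $bX_j^\tT\Sigma_\cJ^{-1}X_j$. Its mean is at most
\[
\tfrac14\sum_le_l^2=(1+o(1))\frac{a^4}{4r}\le(1+o(1))(1-\epsilon)^2\log(m/k),
\]
and its variance is $\frac12\sum_le_l^2=O(\log(m/k))$. By Chebyshev's inequality, it exceeds $(1-\epsilon)\log(m/k)$ with probability $o(1)$, uniformly in $j$. Hence
\[
\mathbb Q_j(j\in\whcK)\le o(1)+(m/k)^{1-\epsilon}\,\mathbb Q_0(j\in\whcK).
\]
Since $\sum_j\mathbb Q_0(j\in\whcK)\le k$, the average of the right-hand side over $j\in\cJ^c$ is at most $o(1)+2(m/k)^{-\epsilon}$, which tends to zero.\qed

\section{Designs With the Group Isotropy Property}\label{sec:designs}
Let $\kappa'$ and $\bar\kappa'$ be defined like $\kappa$ and $\bar\kappa$, with $r/n$ in place of $\gamma$. Averaging over $i$ and over coordinate vectors $w$ shows that $|\gamma-r/n|\le\kappa'\le\bar\kappa'$. Therefore
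\begin{equation}\label{eq:recenter}
\kappa\le2\kappa',\qquad\bar\kappa\le3\bar\kappa' .
\end{equation}

\subsection{Random Designs}
We begin with the ensemble used in the numerical experiments of \cite{BM12}.

\begin{proposition}\label{prop:random}
Let $X_1,\dots,X_m$ be independent and uniformly distributed $n\times r$ matrices with orthonormal columns, where $\log m\le r\le n/2$ and $m\ge n$. With probability $1-O(m^{-1})$, the following hold. We have $\mu\le C\sqrt{r/n}$ and $\|\frac npXX^\tT-I\|\le C/\sqrt r$, and $X$ has the group isotropy property with $c_\omega^2=1+C\sqrt{r/m}$ and $c_\kappa=C$. If $m\ge r^2$, the property is certified with $c_\omega^2=1+Cr/\sqrt m$ and $c_\kappa=C$.
\end{proposition}

\begin{proof}
Call $Z$ $K$-subgaussian if $\Pr(|Z|>t)\le2e^{-t^2/K^2}$ for all $t>0$. We use $\frac14$-nets of unit spheres. In dimension $D$ there is such a net with at most $9^D$ points, and the largest absolute value of a quadratic form on the sphere is at most twice that on the net \cite[Chapter~4]{Ver}.

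Fix $i$, condition on $X_i$, and put $A_j:=X_i^\tT X_j$ for $j\ne i$. The entries of $X_j$ are centered and uncorrelated, with variance $1/n$. Hence $\E A_j^\tT A_j=\frac rnI$, and for $\|W\|_F=1$ the variable $\ip{W}{A_j}$ is centered with variance $1/n$. It is $C/\sqrt n$-subgaussian by Proposition~\ref{prop:tools}(e). A union bound over $W=uw^\tT$, with $u$ and $w$ in a net, gives
\[
\|A_j\|\le\mu_0:=C\sqrt{r/n},\qquad \Big\|\avg_{j\ne i}A_j\Big\|\le C\sqrt{r/(nm)},
\]
each except with probability $e^{-10r}$. The same tail bound gives $\E\|A_j\|^4\le C(r/n)^2$.

Let $\widehat A_j$ be obtained from $A_j$ by clipping its singular values at $\mu_0$. This is the Frobenius projection onto a convex set, so $\ip{W}{\widehat A_j^\tT\widehat A_j-\frac rnI}$ is a $2\mu_0$-Lipschitz function of $X_j$. The absolute value of its mean is at most $\sqrt r\,\E[\|A_j\|^2\mathbf 1_{\|A_j\|>\mu_0}]$, which is at most $C/n$ by the Cauchy--Schwarz inequality. It is therefore $C\sqrt r/n$-subgaussian.

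By Bernstein's inequality, for $1\le D\le m$ an average of $m-1$ independent squares of $K$-subgaussian variables is within $CK^2\sqrt{D/m}$ of its mean, except with probability $e^{-20D}$. We apply this to both families above, with $D=r$ and $W=uw^\tT$ for $u,w$ in a net. The deviations are quadratic forms in each of $u$ and $w$. On the event that $\widehat A_j=A_j$ for all $j$, a union bound over $i$ gives $n\omega^2\le1+C\sqrt{r/m}$ and $\kappa'\le C\sqrt r/n$. If $m\ge r^2$, taking $D=r^2$ and a net of all unit-norm $W$ gives $n\bar\omega^2\le1+Cr/\sqrt m$ and $\bar\kappa'\le C\sqrt r/n$. The group isotropy property now follows from \eqref{eq:recenter} and $m\ge n$.

Finally, for a unit vector $u\in\R^n$, the product of $u^\tT P_ju$ and an independent $\chi_n^2$ variable is $\chi^2_r$-distributed. By Jensen's inequality, the moment generating function of $n\|X^\tT u\|^2$ is bounded by that of $\chi_p^2$. A net in $\R^n$ then gives $\|\frac npXX^\tT-I\|\le C\sqrt{n/p}\le C/\sqrt r$, except with probability $e^{-n}$. Since $r\ge\log m$, the exceptional probabilities sum to $O(m^{-1})$.
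\end{proof}

\subsection{Explicit Designs}
Let $r\ge2$ and $d+1\ge4$ be powers of two, and put $n:=dr$ and $Q:=\max\{r,d+1\}$. Let $\chi$ and $\psi$ be nontrivial additive characters of $\F_{d+1}$ and $\F_r$. Both take the values $\pm1$.

For each $\xi\in\F_Q$, define an additive map $\Lambda_\xi:\F_r\to\F_{d+1}$ by composing a fixed additive injection $\F_r\to\F_Q$, multiplication by $\xi$, and a fixed additive surjection $\F_Q\to\F_{d+1}$. If $b\ne0$ and $\xi$ is uniform, then $\Lambda_\xi(b)$ is uniform.

Put $N:=\lceil\log(Qr^2)/\log(d+1)\rceil$. Assign to the triples $h=(\xi,g_1,g_3)\in\F_Q\times\F_r^2$ distinct polynomials $u_h$ in the $\F_{d+1}$-span of $x^5,x^7,\dots,x^{2N+3}$, for instance in lexicographic order. The groups are indexed by $j=(h,e_1,e_3)$ with $e_1,e_3\in\F_{d+1}$. The rows of $X_j$ are indexed by $(b,x)\in\F_r\times(\F_{d+1}\setminus\{0\})$ and its columns by $c\in\F_r$. Its entries are
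\begin{equation}\label{eq:explicit}
X_j[(b,x),c]:=n^{-1/2}\,\eta_j(b,x)\,\zeta_{j,b}(c),
\end{equation}
where
\[
\eta_j(b,x):=\chi\big(e_1x+e_3x^3+u_h(x)+\Lambda_\xi(b)x\big),\qquad
\zeta_{j,b}(c):=\psi\big(bc+g_1c+g_3c^3\big).
\]
The number of groups is $m=Qr^2(d+1)^2$, which lies between $n^2$ and $2n^3$.

\begin{proposition}\label{prop:explicit}
The design \eqref{eq:explicit} has orthonormal groups and satisfies
\[
XX^\tT=\frac pnI,\qquad \mu\le\frac{C\log n}{\sqrt d\,\log d}.
\]
It has the certified group isotropy property with $c_\omega^2=m/(m-1)$ and $c_\kappa=11$.
\end{proposition}

\begin{proof}
For each $j$, the $r$ vectors $\zeta_{j,b}\in\{\pm1\}^r$ are orthogonal. Moreover,
\begin{equation}\label{eq:svd}
X_i^\tT X_j=\frac1r\sum_b\alpha_b\,\zeta_{i,b}\zeta_{j,b}^\tT,\qquad
\alpha_b:=\frac1d\sum_{x\ne0}\eta_i(b,x)\eta_j(b,x).
\end{equation}
Thus $X_j^\tT X_j=I$, and the singular values of $X_i^\tT X_j$ are the $|\alpha_b|$. If $i\ne j$, then $\eta_i(b,\cdot)\eta_j(b,\cdot)$ is $\chi$ applied to a polynomial of odd degree at most $2N+3$. Indeed, either the two polynomials $u_h$ differ, or the two triples $h$ agree and the pairs $(e_1,e_3)$ differ. Proposition~\ref{prop:tools}(f) gives $|\alpha_b|\le(2N+3)\sqrt{d+1}/d$, which is the bound on $\mu$.

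Now fix $i$ and let $j$ be uniform over all $m$ groups. Averaging over $e_1$ gives $\E X_j=0$, so $\nu=1/(m-1)$. Next, consider the product of the entries of $X_j$ at $((b,x),c)$ and $((b',x'),c')$. Averaging over $e_1$ gives zero unless $x=x'$, in which case $u_h$ cancels. Averaging over $\xi$ then gives zero unless $b=b'$, and averaging over $g_1$ gives zero unless $c=c'$. The entries of $X_j$ are therefore uncorrelated, with variance $1/n$. This proves $\E P_j=\frac rnI$ and $\E\ip{W}{X_i^\tT X_j}^2=\|W\|_F^2/n$. Hence $XX^\tT=\frac pnI$ and $\bar\omega^2\le m/((m-1)n)$.

It remains to bound $\bar\kappa'$. In characteristic two, an unordered pair of distinct elements $\{x,x'\}$ is determined by $x+x'$ and $x^3+x'^3$, because $x^3+x'^3=(x+x')^3+xx'(x+x')$. It follows that, conditionally on $(g_1,g_3)$, the variables $\eta_j(b,x)\eta_j(b,x')$ indexed by $(b,\{x,x'\})$ are orthonormal. To see this, take the product of two of them. Averaging over $(e_1,e_3)$ gives zero unless the two pairs agree, in which case $u_h$ cancels. Averaging over $\xi$ then gives zero unless the two values of $b$ agree.

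In the same way, for each $b$ the variables $\zeta_{j,b}(c)\zeta_{j,b}(c')$ indexed by pairs $\{c,c'\}$ of distinct elements are centered and orthonormal. If $\|W\|_F^2+(\tr W)^2\le2$, then $Y_b:=\zeta_{j,b}^\tT W\zeta_{j,b}$ therefore satisfies
\[
\E Y_b^2\le(\tr W)^2+2\|W\|_F^2\le4 .
\]
By \eqref{eq:svd},
\[
\Big\langle W,\ X_j^\tT P_iX_j-\frac rnI\Big\rangle
=\frac1r\sum_b\Big(\alpha_b^2-\frac1d\Big)Y_b
=\frac2{rd^2}\sum_bY_b\sum_{\{x,x'\}}\eta_i(b,x)\eta_i(b,x')\,\eta_j(b,x)\eta_j(b,x').
\]
The $Y_b$ depend on $j$ only through $(g_1,g_3)$. By conditional orthonormality, the second moment of this expression is at most
\[
\frac4{r^2d^4}\binom d2\cdot4r\le\frac{8r}{n^2}.
\]
Omitting $j=i$ from the average costs a factor of at most $m/(m-1)$, so $\bar\kappa'\le3\sqrt r/n$. By \eqref{eq:recenter}, $\bar\kappa\le9\sqrt r/n$. Since $m\ge n^2$, we also have $\nu+\mu/\sqrt m\le2/n$, which gives $c_\kappa=11$.
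\end{proof}

\section{Conclusions}\label{sec:conc}
We have shown that GroTh is limited by the fluctuation of the interference energy, which can be much smaller than the energy itself. On deterministic designs with a checkable property, this permits exact selection far beyond linear scaling, at thresholds that no procedure can improve.

Some questions remain open. We have not computed the constant $c_0$ in the remainder term. Theorem~\ref{thm:main} holds for all group sizes, but its optimality is proved only for nearly tight designs with $r\gg\log m\,\log^2n$ and for groups of nearly equal strength. It would also be useful to treat groups of unequal sizes and to find explicit designs with fewer groups.

\appendix[Standard Inequalities]
We say that a martingale with increments $\xi_t$ has \emph{variance factors} $V_t$ and \emph{scale} $c$ if these numbers are deterministic and
\[
\log\E_{t-1}e^{\lambda\xi_t}\le\frac{\lambda^2V_t}{2(1-c|\lambda|)}\qquad\text{whenever }c|\lambda|<1 .
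\]
This condition holds if $|\xi_t|\le3c$ and $\E_{t-1}\xi_t^2\le V_t$. For a fixed $S\in\R^r$ and $g\sim\cN(0,I_r)$, the variable $\xi=2\sigma\ip{S}{g}+\sigma^2(\|g\|^2-r)$ satisfies
\begin{equation}\label{eq:gauss}
\log\E e^{\lambda\xi}=\frac{2\lambda^2\sigma^2\|S\|^2}{1-2\lambda\sigma^2}-\frac r2\log(1-2\lambda\sigma^2)-r\lambda\sigma^2
\le\frac{\lambda^2(4\sigma^2\|S\|^2+2r\sigma^4)}{2(1-2\sigma^2|\lambda|)}
\end{equation}
whenever $2\sigma^2|\lambda|<1$. Doob's maximal inequality and the Chernoff computation in \cite[Section~2.4]{BLM} give the following.

\begin{proposition}[Martingale Bernstein Inequality]\label{prop:bern}
With $V:=\sum_tV_t$, for every $x\ge0$,
\[
\Pr\Big(\max_t\Big|\sum_{l\le t}\xi_l\Big|>\sqrt{2Vx}+cx\Big)\le2e^{-x}.
\]
\end{proposition}

\begin{proposition}\label{prop:tools}
Let $g$ and $g'$ denote standard Gaussian vectors.
\begin{enumerate}
\item[(a)] (Gaussian concentration \cite[Theorem~5.6]{BLM}.) If $F$ is $1$-Lipschitz and $t>0$, then each of the events $\pm(F(g)-\E F(g))\ge t$ has probability at most $e^{-t^2/2}$.
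\item[(b)] (Hypercontractivity \cite{Nelson}.) If $(g,g')$ is jointly Gaussian and $\|\E g'g^\tT\|\le\mu$, then $\Pr(g\in A,\ g'\in A')\le[\Pr(g\in A)\Pr(g'\in A')]^{1/(1+\mu)}$ for all Borel sets $A,A'$.
\item[(c)] (A consequence of Proposition~\ref{prop:bern} and \eqref{eq:gauss}.) For symmetric $\Gamma$, we have $|g^\tT\Gamma g-\tr\Gamma|\le2\|\Gamma\|_F\sqrt x+2\|\Gamma\|x$ with probability at least $1-2e^{-x}$.
\item[(d)] (Matrix Bernstein inequality without replacement \cite{GN}.) Let $Y_1,\dots,Y_k$ be sampled without replacement from a finite family of symmetric $n\times n$ matrices with mean zero and norms at most $c$. If $k\|\E Y_1^2\|\le V$, then $\Pr(\|\sum_lY_l\|>t)\le2n\exp(-\min\{t^2/(4V),\,t/(2c)\})$.
\item[(e)] (Concentration on $SO(n)$ \cite[Theorem~5.17]{Meckes}.) Let $r<n$, and let $F$ be a function of a uniformly distributed $n\times r$ matrix with orthonormal columns. If $F$ is $1$-Lipschitz in the Frobenius norm, then $\Pr(|F-\E F|>t)\le2e^{-nt^2/C}$.
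\item[(f)] (Weil's bound \cite[Theorem~5.38]{LN}.) If $q$ is a power of two, $\chi$ is a nontrivial additive character of $\F_q$, and $u\in\F_q[x]$ has odd degree $D$, then $|\sum_{x\in\F_q}\chi(u(x))|\le(D-1)\sqrt q$.
\end{enumerate}
\end{proposition}

\end{document}
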